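# The infeasibility-guided algorithm for resource allocation with nested bound constraints does linear expected work on random-walk instances

Claude

*Autonomous unpublished manuscript*

The divide-and-conquer algorithm DCA of Wu, Nip, and He solves the separable convex resource allocation problem with nested bound constraints by repeatedly relaxing these constraints and splitting at the most violated one. Its worst-case running time is quadratic, yet it was the fastest method in their experiments. We determine its expected behavior on the random model behind those experiments. In this model the $n$ activities are independent and identically distributed, the nested bounds are the minimum and maximum of two random walks with conditionally i.i.d. steps, and ties between marginal costs, if any, are broken at random. For every distribution of convex costs, the relaxations solved by DCA have expected total size $O(n)$, and their expected number is $\Theta(\sqrt n)$. The constants depend only on a lower bound on the conditional variance of the steps, relative to the square of the largest capacity $V$. The expected running time is therefore $O(n\log(V+1))$, the bound known for the problem with no nested constraints.

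*Key words:* resource allocation; nested constraints; divide and conquer; average-case analysis; random walks in cones

## 1. Introduction

Write $[i:j]=\{i,\dots,j\}$. The discrete resource allocation problem with nested bound constraints, DRAP-NC, is

$$
\begin{aligned}
\min\quad & \sum_{i=1}^n f_i(x_i)\\
\text{s.t.}\quad & \sum_{i=1}^n x_i=B,\\
& a_k\le \sum_{i=1}^k x_i\le b_k, && k\in[1:n-1],\\
& x_i\in[0:d_i], && i\in[1:n],
\end{aligned}
\tag{1}
$$

where each $f_i$ is convex. It arises in production planning, vessel speed optimization, and battery scheduling. Without the nested bounds $a_k,b_k$ it is called DRAP.

Wu et al. (2021) proposed an algorithm, DCA, that solves the DRAP relaxation, makes the most violated nested constraint tight, and recurses on the two resulting parts. The parts can be very unequal, and the worst-case running time is quadratic in $n$. The monotonic decomposition algorithm MDA of Vidal et al. (2018) always splits evenly and takes $O(n\log n\log B)$ time. Nevertheless, DCA beat MDA at every size tested, up to 6.5 million variables. Wu et al. hypothesized that the benchmark instances are far from the worst case, and supported this by counting subproblems.

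We prove their hypothesis in a strong form. The benchmark instances are random, with nested bounds given by the minimum and the maximum of two random walks. On such instances DCA does asymptotically less work than a balanced recursion carried down to single variables. All of its relaxations together are, in expectation, only a constant times as large as the first one.

Our contributions are as follows. The first two hold under Assumptions 1–4 of Section 3: i.i.d. activities, nondegenerate random-walk bounds, and random tie-breaking.

1. The expected total size of the relaxations solved by DCA is $O(n)$, against $\Theta(n\log n)$ for MDA. If $d_i\le V$ for all $i$, the expected running time is $O(n\log(V+1))$, which is optimal for bounded $V$. The costs need not be smooth, strictly convex, or of a common form.
2. The expected number of subproblems is $\Theta(\sqrt n)$. The expected number of subproblems of size at least $\ell$ that are split is $O(\sqrt{n/\ell})$.
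3. The assumptions on costs and ties cannot be dropped. With the same random constraints, sorted costs or tie-breaking by index can force expected total size $\Omega(n\log n)$.

The main difficulty is that each split conditions the data inside both parts in a complicated way, so there is no usable recurrence. We avoid following the recursion. Instead, we show that any split of a large subproblem leaves a pattern in the original data around the split point, and we bound the probability of that pattern.

Section 2 discusses earlier work. Section 3 gives the algorithm, the model, and the theorems. Section 4 proves the main estimate, and Section 5 derives the complexity bounds. Section 6 compares them with the published experiments, and Section 7 concludes.

## 2. Literature review

DRAP with $m$ variables and $B$ units can be solved in $O(\max\{m,m\log(B/m)\})$ time by comparing marginal costs (Frederickson and Johnson 1982); see also Hochbaum (1994). For DRAP-NC with general convex costs, the published worst-case bounds that we know of, such as that of Vidal et al. (2018), carry an additional factor of at least $\log n$. Special costs permit other methods. Schoot Uiterkamp et al. (2021) solve the continuous quadratic case in $O(n\log n)$ time. Kolmogorov et al. (2016) give an $O(n\log\log n)$ algorithm for a total variation problem that is dual to the case of linear costs.

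Splitting according to the infeasibility of a relaxation goes back to the decomposition algorithms of Fujishige (1980) and Groenevelt (1991) for polymatroids. Van der Klauw et al. (2017) used the rule studied here for continuous variables, and Wu et al. (2021) proved it correct for integer variables. Proposition 2 below refines the exchange argument of Wu et al. The rule also resembles the curve simplification method of Douglas and Peucker (1973).

The closest probabilistic result that we know of is due to Vidal et al. (2016). For random instances with nested upper bounds only and costs of a special form, they show that the expected number of tight constraints is $O(\log n)$. Lifshits and Setterqvist (2015) and Schertzer (2018) study the related taut string in a tube of fixed width around a Brownian path. These results describe the optimal solution. They do not control the order in which DCA finds the tight constraints, and that order determines its running time.

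Our estimates rest on the fact that a planar walk reaches distance $\rho$ inside a cone of angle $\theta$ with probability of order $\rho^{-\pi/\theta}$ (Spitzer 1958, Denisov and Wachtel 2015). We need versions that allow a small drift and a moving boundary. We prove them by the standard Lyapunov function method, for which see Menshikov et al. (2016).

## 3. The algorithm and the random model

A *subproblem* $(s,e)$, where $0\le s<e\le n$, consists of activities $s+1,\dots,e$ together with fixed values $y_s,y_e$ of the prefix sums. Its *size* is $e-s$. Algorithm 1 is first called on $(0,n)$, with $y_0=0$ and $y_n=B$.

> **Algorithm 1** DCA$(s,e)$ (Wu et al. 2021)
>
> 1. Find $\bar x$ minimizing $\sum_{i=s+1}^e f_i(x_i)$ subject to $\sum_{i=s+1}^e x_i=y_e-y_s$ and $x_i\in[0:d_i]$.
> 2. Set $\bar y_k=y_s+\sum_{i=s+1}^k\bar x_i$. If $a_k\le\bar y_k\le b_k$ for all $s<k<e$, return $\bar x$.
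> 3. Choose any $K$ with $s<K<e$ that maximizes the violation $\delta=\max\{\bar y_K-b_K,\ a_K-\bar y_K\}$.
> 4. Set $y_K=b_K$ if $\bar y_K>b_K$ (an *upper split*), and $y_K=a_K$ otherwise.
> 5. Return the concatenation of DCA$(s,K)$ and DCA$(K,e)$.

We call $K$ a *split point*. A subproblem that is not split is a *leaf*. Fix $\sigma>0$. We make the following assumptions.

1. The tuples $(d_i,f_i,X_i,X_i')$ are i.i.d. Here $d_i\in[1:V]$, the function $f_i$ is real-valued and convex on $[0:d_i]$, and $X_i,X'_i\in[0:d_i]$. Evaluating $f_i$ takes unit time.
2. Given $(d_i,f_i)$, the variables $X_i$ and $X_i'$ are independent and identically distributed. Moreover, $\mathbb E(X_i-X_i')^2\ge\sigma^2V^2$.
3. With $v_k=\sum_{i=1}^kX_i$ and $w_k=\sum_{i=1}^kX'_i$, the bounds are $a_k=\min\{v_k,w_k\}$ and $b_k=\max\{v_k,w_k\}$ for $k\in[0:n]$. The total $B\in[a_n:b_n]$ may depend on the data.
4. Step 1 breaks ties between equal marginal costs of different activities in favor of the smaller key $U_i$. The keys are drawn once, independently of each other and of the data, and uniformly from $[0,1]$.

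The instance is feasible, as the prefix sums $\min\{b_k,a_k+B-a_n\}$ show. Assumption 4 has no effect when marginal costs of different activities are almost surely distinct. Both $V$ and the distribution may depend on $n$.

The generator of Wu et al. (2021, Section 6.1), which follows Vidal et al. (2018), takes $d_i$ uniform on $[1:V]$, takes $X_i,X_i'$ uniform on $[0:d_i]$, and sets $B=b_n$. Then $\mathbb E(X_i-X_i')^2=\mathbb E[d_i(d_i+2)]/6\ge V^2/18$, so all our constants are absolute for that generator.

**Theorem 1.** *Under Assumptions 1–4, the following hold with constants depending only on $\sigma$.*

1. *The expected sum of the sizes of all subproblems of Algorithm 1 is $\Theta(n)$.*
2. *The expected number of subproblems is $\Theta(\sqrt n)$.*
3. *If Step 1 uses the algorithm of Frederickson and Johnson (1982), the expected running time is $O(n\log(V+1))$.*

All the upper bounds are consequences of one estimate. Let $N(\ell)$ be the number of subproblems of size at least $\ell$ that are split.

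**Theorem 2.** *Under Assumptions 1–4, $\mathbb E N(\ell)\le C\sqrt{n/\ell}$ for all $\ell\in[1:n]$, where $C$ depends only on $\sigma$.*

We prove Theorem 2 in Section 4 and Theorem 1 in Section 5. First we record what is needed about Step 1.

### 3.1. Step 1 of Algorithm 1

Order all units $(i,j)$, with $i\in[1:n]$ and $j\in[1:d_i]$, lexicographically by $(f_i(j)-f_i(j-1),\,U_i,\,j)$. A vector $z$ is *greedy* if, for some initial segment of this order, each $z_i$ is the number of units of activity $i$ in the segment.

From now on we divide all amounts of resource by $V$. Thus $d_i,X_i,X_i',z_i\in[0,1]$ and $\mathbb E(X_i-X_i')^2\ge\sigma^2$. Put $I=[-\mathbb EX_1,\ \mathbb Ed_1-\mathbb EX_1]\subseteq[-1,1]$.

**Proposition 1.** *Almost surely, the following hold.*

1. *Any two greedy vectors are comparable coordinatewise. Every solution found in Step 1 is the restriction of a greedy vector.*
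2. *There is a feasible $x^*$, with prefix sums $y^*$, such that the following holds for every greedy $z$ and all $i<j$. If $x_i^*<z_i$ and $x^*_j>z_j$, then $y^*_k=b_k$ for some $k\in[i:j-1]$. If $x_i^*>z_i$ and $x^*_j<z_j$, then $y^*_k=a_k$ for some $k\in[i:j-1]$.*
3. *For each $\mu\in I$ there is a greedy vector $z^\mu$ such that $z_i^\mu$ is a fixed function of $(d_i,f_i,U_i)$, is nondecreasing in $\mu$, and has mean $\mathbb EX_i+\mu$.*

*Proof.* Initial segments are nested, and Step 1 takes the cheapest units of the activities in its subproblem. This proves part 1.

For part 2, add $\epsilon U_ix$ to $f_i(x)$, with $\epsilon>0$ so small that the perturbed marginal costs follow the order above. Let $x^*$ be optimal for the perturbed problem (1). Moving one unit from an activity where $x^*$ exceeds $z$ to one where it falls short of $z$ strictly lowers the perturbed cost and respects the variable bounds. The move must therefore be blocked by a tight nested constraint between the two activities.

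For part 3, count the units whose pair (marginal cost, key) is lexicographically at most a fixed pair $(\lambda,u)\in[-\infty,\infty]\times[0,1]$. As $u$ goes from 0 to 1, the mean count moves continuously from the mean number of marginal costs below $\lambda$ to the mean number at most $\lambda$. Hence every required mean is attained. □

**Remark.** Integrality enters our size and counting bounds only through Proposition 1. That proposition also holds for real data and continuous variables if each $f_i$ is continuous and strictly convex on $[0,d_i]$. The greedy vectors are then $z_i=\arg\min_{x\in[0,d_i]}\{f_i(x)-\lambda x\}$ for $\lambda\in[-\infty,\infty]$. They depend continuously and monotonically on $\lambda$, and part 2 follows by moving a small amount instead of a unit. So Theorem 2 and parts 1 and 2 of Theorem 1 also hold for this continuous version of Algorithm 1.

## 4. Proof of Theorem 2

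The letters $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line. We begin with the deterministic pattern left by a split.

Suppose that $(s,e)$ has an upper split at $K$ with violation $\delta$. Let $z$ be a greedy vector extending $\bar x$. The *ray* of the split is the sequence $r_0,\dots,r_n$ with $r_K=b_K$ and $r_k-r_{k-1}=z_k$. On $[s:e]$ it equals $\bar y-\delta$.

**Proposition 2.** *Every subproblem has $y_s=y_s^*$ and $y_e=y_e^*$. The ray of an upper split has the following properties.*

1. *$a_k-2\delta\le r_k\le b_k$ for $k\in[s:e]$.*
2. *$a_k-r_k\le\delta\le b_k-r_k$ for $k\in\{s,e\}$.*
3. *If $r_k>b_k$ for some $k\in[0:n]$, then $r_j<a_j$ for some $j$ strictly between $K$ and $k$.*

*Proof.* Suppose that the maximum of $r-y^*$ over an interval exceeds its values at both ends. Let $[i:j-1]$ be a maximal run of maximizers. Then $z_i>x_i^*$ and $z_j<x_j^*$, so by Proposition 1 some maximizer $k$ has $y_k^*=b_k$. In the same way, a minimum that is below both end values is attained at some $k$ with $y_k^*=a_k$.

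Assume inductively that $y_s=y_s^*$ and $y_e=y_e^*$. Parts 1 and 2 then follow from the definition of $\delta$. The function $r-y^*$ equals $-\delta$ at $s$ and $e$, and is nonnegative at $K$. Its maximum on $[s:e]$ is therefore attained where $y^*_k=b_k$, and is at most zero by part 1. Hence $y_K^*=b_K$. Lower splits are symmetric, which completes the induction.

If $r_k>b_k$, then $k\notin[s:e]$. The function $r-y^*$ is zero at $K$, positive at $k$, and equal to $-\delta$ at the endpoint $s$ or $e$ that lies between them. Its minimum between $K$ and $k$ is thus negative and is attained at some $j$ with $y_j^*=a_j$. □

Part 3 constrains the ray outside the subproblem. This lets us control splits that lie very close to an endpoint.

The vector $z$ depends on the whole history of the algorithm. We remove this dependence by enclosing $z$ between two vectors with i.i.d. coordinates. A *scale* is a number in $\{1,2,4,\dots\}$, and $\langle x\rangle$ denotes the largest scale not exceeding $\max\{1,x\}$. For a scale $M$, the *$M$-cover* consists of the following intervals, each intersected with $I$ and discarded if empty:

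- the *central bracket* $[-1/M,1/M]$, whose scale is $R=M$;
- the *outer brackets* $\pm[1/(2R),1/R]$, of scale $R$, for each scale $R<M$.

For a bracket $[\mu_1,\mu_2]$ write $\underline z=z^{\mu_1}$ and $\overline z=z^{\mu_2}$. The bracket *contains* $z$ if $\underline z\le z\le\overline z$. At the two ends of $I$, the vector $z^\mu$ is almost surely $0$ and $d$. So by Proposition 1, every greedy vector is contained in some bracket of every cover.

Extend the i.i.d. sequence of activities and keys to all integer indices. Fix an index $K$ and a bracket of scale $R$. The *right side* lists the activities $K+1,K+2,\dots$, and the *left side* lists $K,K-1,\dots$. On each side, define a random walk $\xi_t=(P_t,Q_t,G_t)$ with $\xi_0=0$, whose step at activity $i$ is

$$
\begin{aligned}
&(X_i-\underline z_i,\ X_i'-\underline z_i,\ \overline z_i-\underline z_i) &&\text{on the right},\\
&(\overline z_i-X_i,\ \overline z_i-X_i',\ \overline z_i-\underline z_i) &&\text{on the left}.
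\end{aligned}
$$

Superscripts $+$ and $-$ indicate the right and left side when needed. The two walks are independent. Each coordinate has steps in $[-1,1]$ with mean at most $2/R$ in absolute value, and $G$ is nondecreasing. For an outer bracket, one side is *adverse*: there the steps of $P$ and $Q$ have mean at most $-1/(2R)$. On the other side, the steps of $P-G$ and $Q-G$ have mean at least $1/(2R)$.

If the bracket contains the increments of a sequence $r$, then for $k=K\pm t\in[0:n]$,

$$
\begin{aligned}
P_t-G_t&\le (v_k-r_k)-(v_K-r_K)\le P_t,\\
Q_t-G_t&\le (w_k-r_k)-(w_K-r_K)\le Q_t.
\end{aligned}
\tag{2}
$$

For a scale $\rho$, let $\tau(\rho)$ be the first $t$ with $\max\{\|\xi_t\|_\infty,\sqrt t\}\ge\rho$. Then $\tau(\rho)\le\rho^2$ and $\|\xi_{\tau(\rho)}\|_\infty<\rho+1$. On each side define three events:

$$
\begin{aligned}
\mathcal A(\rho):&\quad P_t\ge0 &&\text{for all } t<\tau(\rho),\\
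\mathcal B(\rho):&\quad \max\{P_t,Q_t\}\ge0 &&\text{for all } t<\tau(\rho),\\
\mathcal C(h,\rho):&\quad \max\{P_t,Q_t\}\ge-G_t-6h\ \text{ and }\ \min\{P_t,Q_t\}\le G_t+6h &&\text{for all } t<\tau(\rho).
\end{aligned}
$$

The events $\mathcal A(1)$ and $\mathcal C(\rho,\rho)$ always hold, and $\mathcal A(\rho)$ implies $\mathcal B(\rho)$. Finally, set $D=v_K-w_K$ and

$$
F^\pm(m)=\sqrt m+\max_{t\le m}\|\xi^\pm_t-\mathbb E\xi^\pm_t\|_\infty,\qquad F(m)=\max\{F^+(m),F^-(m)\}.
$$

**Proposition 3.** *Suppose that $(s,e)$ has an upper split at $K$ with violation $\delta$, that $D\ge0$, and that the bracket contains the increments of the ray. Let $\rho$ be a scale.*

1. *If $\rho\le\delta$, then $\mathcal B(\rho)$ holds on both sides and $\tau^-(\rho)\le K$.*
2. *If $\rho\le D$, then $\mathcal A(\rho)$ holds on the left and $\tau^-(\rho)\le K$. If in addition $\rho^2\le n-K$ or $\rho\le\delta$, then $\mathcal A(\rho)$ holds on the right.*
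3. *On a side with at least $\rho^2$ activities of the subproblem, $\mathcal B(\rho)$ holds, and so does $\mathcal C(h,\rho)$ whenever $D+2\delta\le6h$.*
4. *If the bracket is outer, then $(e-s)/(2R)\le D+3F(e-s)$.*

*Proof.* Since $r_K=v_K$, inequality (2) gives

$$
b_k-r_k\le\max\{P_t,Q_t\},\qquad a_k-r_k\ge\min\{P_t,Q_t\}-G_t-D. \tag{3}
$$

Part 3 follows from (3) and Proposition 2(1). By (3) and Proposition 2(2), $\max\{P_t,Q_t\}\ge\delta$ at both endpoints of the subproblem. For $\rho\le\delta$, both walks therefore stop within the subproblem, and part 1 follows.

For part 2, suppose that $k=K\pm t\in[0:n]$ and that $Q_{t'}<D$ for all $t'\le t$. By (2), $r>w\ge a$ at all indices from $K$ to $k$. Proposition 2(3) gives $r_k\le b_k$. Hence $w_k<r_k\le v_k$, and so $P_t\ge0$. This situation is impossible at $k=0$, where $v_0=w_0$. Thus $\tau^-(\rho)\le K$, and $\mathcal A(\rho)$ holds on the left. Either additional condition ensures $\tau^+(\rho)\le n-K$, so the same argument applies on the right.

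For part 4, let $t$ and $t'$ be the numbers of activities of the subproblem on the adverse side and on the other side. Proposition 2(2) and (3) give

$$
\frac{t'}{2R}-2F(e-s)-D\ \le\ \delta\ \le\ -\frac{t}{2R}+F(e-s),
$$

and $t+t'=e-s$. □

We next bound the probabilities of these events. Let $\mathcal F_t$ be generated by the first $t$ activities of a side.

**Proposition 4.** *Fix a bracket of scale $R$ and a side. For scales $h\le\rho\le R$,*

$$
\Pr[\mathcal A(\rho)]\le \frac C\rho,\qquad
\Pr[\mathcal B(\rho)\mid\mathcal F_{\tau(h)}]\le C\Big(\frac h\rho\Big)^{3/5},\qquad
\Pr[\mathcal C(h,\rho)\mid\mathcal F_{\tau(h)}]\le C\Big(\frac h\rho\Big)^{6/5}. \tag{4}
$$

*If the bracket is outer and the side is adverse, then $\Pr[\mathcal A(\rho)]\le CR^2/\rho^3$ for all scales $\rho\ge R$.*

*Proof.* The events grow when $\rho$ decreases or $h$ increases. In proving (4) we may therefore divide $\rho$, and multiply $h$, by a fixed power of two. So for a small constant $\epsilon$ we assume $\rho\le\epsilon R$, and for the last two bounds also $h\ge1/\epsilon$ and $\rho\ge2h$. When this is not possible, the bounds are trivial.

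*The event $\mathcal A$.* Let $T$ be the smaller of $\tau(\rho)$ and the first time with $P_t<0$. By Assumption 2, a step of $P$ has second moment at least $\sigma^2/2$. The quantity $(P_t+1)(2\rho+1-P_t)$ is nonnegative up to time $T$. Before $T$, its conditional expected increment is at most $4\rho/R-\sigma^2/2\le-\sigma^2/4$. Hence $\mathbb ET\le C\rho$.

Before $T$, the conditional expected increment of $\|\xi_t\|_2^2$ is at most 15. Thus $\mathbb E[T+\|\xi_T\|_2^2]\le C\rho$. On $\mathcal A(\rho)$ we have $T+\|\xi_T\|_2^2\ge\rho^2$, so Markov's inequality gives the first bound.

*The events $\mathcal B$ and $\mathcal C$.* By Assumption 2, the product of the steps of $P-Q$ and $P+Q$ has mean zero. The second moment of a step of $P+Q$ is at least that of a step of $P-Q$, which is at least $\sigma^2$. Choose $\theta\in[\sigma/2,1]$ so that the steps of $P-Q$ and $\theta(P+Q)$ have equal second moments, and put

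$$
\eta_t=(\alpha,\beta,\zeta)=\big(P_t-Q_t,\ \theta(P_t+Q_t),\ 6G_t+36h\big).
$$

For each event we give a closed cone $\mathcal K$ that contains $\eta_t$ for all $t<\tau(\rho)$ on that event. We also give a function $\phi$ that is homogeneous of degree $\gamma$, is smooth near $\mathcal K\setminus\{0\}$, and satisfies

$$
\phi>0\quad\text{and}\quad\phi_{\alpha\alpha}+\phi_{\beta\beta}<0\qquad\text{on }\mathcal K\setminus\{0\}. \tag{5}
$$

For $\mathcal B$, take $\gamma=3/5$ and $\mathcal K=\{\zeta\ge0,\ \beta\ge-|\alpha|\}$. Let $(q,\omega)$ be polar coordinates of $(\alpha,\beta+\zeta)$, with $\omega$ measured from the positive second axis. On $\mathcal K\setminus\{0\}$ we have $q>0$ and $|\omega|\le3\pi/4$. So $\phi=q^{3/5}\cos(5\omega/8)$ is positive there, and

$$
\phi_{\alpha\alpha}+\phi_{\beta\beta}=\Big(\frac9{25}-\frac{25}{64}\Big)\frac{\phi}{q^2}<0.
$$

For $\mathcal C$, take $\gamma=6/5$ and $\mathcal K=\{\zeta\ge0,\ |\beta|\le|\alpha|+\zeta/3\}$. Put

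$$
q^2=\alpha^2+\zeta^2,\qquad u_1=\alpha^2/q^2,\qquad u_2=\beta^2/q^2,\qquad \phi=q^{6/5}\big(1-\tfrac34u_2\big).
$$

On $\mathcal K\setminus\{0\}$ we have $q>0$, $u_2\le10/9$, and $u_2\le\frac32u_1+\frac13$. Hence $\phi>0$ and

$$
q^{4/5}(\phi_{\alpha\alpha}+\phi_{\beta\beta})=-\tfrac3{10}-\tfrac{24}{25}u_1+\tfrac35u_2\big(1-\tfrac{14}5u_1\big)\le-\tfrac1{10}.
$$

The rest of the argument is the same for both events. The steps of $\eta$ are bounded and have mean $O(1/R)$. Since $G$ is nondecreasing, every second moment involving a step of $\zeta$ is also $O(1/R)$. For $t<\tau(\rho)$ we have $1/\epsilon\le|\eta_t|\le C\rho\le C\epsilon R$. By homogeneity, compactness, (5), and Taylor's formula, if also $\eta_t\in\mathcal K$ then

$$
\mathbb E[\phi(\eta_{t+1})-\phi(\eta_t)\mid\mathcal F_t]
\le|\eta_t|^{\gamma-2}\Big(-c+\frac{C|\eta_t|}R+\frac C{|\eta_t|}\Big)\le-c'\rho^{\gamma-2}
$$

for a constant $c'>0$, and $\phi(\eta_{t+1})\ge c|\eta_{t+1}|^\gamma$, provided that $\epsilon$ is small.

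We have $\tau(h)<\tau(\rho)$, so we may assume $\eta_{\tau(h)}\in\mathcal K$. Let $T$ be the smaller of $\tau(\rho)$ and the first exit from $\mathcal K$ after $\tau(h)$. Since $|\eta_{\tau(h)}|\le Ch$, optional stopping gives

$$
\mathbb E\big[\,|\eta_T|^\gamma+(T-\tau(h))\rho^{\gamma-2}\ \big|\ \mathcal F_{\tau(h)}\big]\le Ch^\gamma.
$$

On the event in question, $T=\tau(\rho)$. Then either $|\eta_T|\ge c\rho$ or $T-\tau(h)\ge\frac34\rho^2$. Markov's inequality completes the proof of (4).

*The adverse side.* By (4), we may assume $\rho\ge64R$. At time $\tau(R)$, all coordinates are at most $2R$ in absolute value. Consider the next $m=\rho R/8$ steps. By Hoeffding's maximal inequality, their centered partial sums stay below $\rho/32$ in absolute value, except with probability $Ce^{-c\rho/R}$. If they do, then $\tau(R)+m<\tau(\rho)$ and

$$
P_{\tau(R)+m}<2R-\frac{m}{2R}+\frac\rho{32}\le0,
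$$

so $\mathcal A(\rho)$ fails. Therefore $\Pr[\mathcal A(\rho)]\le\Pr[\mathcal A(R)]\cdot Ce^{-c\rho/R}\le CR^2/\rho^3$. □

Call $K$ a *$\rho$-support point* if $\mathcal A(\rho)$ holds on both sides for some bracket of the $\rho$-cover. This event depends only on the first $\rho^2$ activities of each side. Summing Proposition 4 over the brackets gives

$$
\Pr[K\text{ is a }\rho\text{-support point}]\le\frac C{\rho^2}+\sum_{R<\rho}\frac CR\cdot\frac{R^2}{\rho^3}\le\frac C{\rho^2}. \tag{6}
$$

Here and below, sums over $R$ and $h$ range over scales. We also use a consequence of the Berry–Esseen theorem. For any set $J$ of $k\ge1$ activities, any $h\ge1$, and any real $x$,

$$
\Pr\Big[\Big|x+\sum_{i\in J}(X_i-X_i')\Big|<2h\Big]\le\frac{Ch}{\sqrt k}. \tag{7}
$$

**Proposition 5.** *Fix a bracket of scale $R$ and scales $\rho^+,\rho^-\le R$. Let $\mathcal F$ be generated by the activities of the two sides up to times $\tau^+(\rho^+)$ and $\tau^-(\rho^-)$. For either sign and every $m\ge(\rho^\pm)^2$,*

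$$
\mathbb E[F^\pm(m)^6\mid\mathcal F]\le Cm^3.
$$

*If moreover $K\ge8$ and $(\rho^-)^2\le K/2$, then for every $h\ge1$,*

$$
\mathbb E\big[F^\pm(m)^6\,\mathbf 1\{|D|<2h\}\ \big|\ \mathcal F\big]\le Cm^3\,\frac h{\sqrt K}.
$$

*Proof.* Write $\rho=\rho^\pm$. Up to time $\tau(\rho)$, the centered walk has norm at most $\rho+1+2\rho^2/R\le4\sqrt m$. Given $\mathcal F$, the unrevealed activities are i.i.d. with their original law. Hence $F^\pm(m)\le5\sqrt m+F'+F''$. Here $F'$ and $F''$ are the largest norms of the centered partial sums of the unrevealed steps among the first $m$, restricted to activities $i>K/4$ and $i\le K/4$ respectively. Both have sixth moment at most $Cm^3$ by Hoeffding's maximal inequality. This proves the first bound.

Under the additional conditions, the activities with $1\le i\le K/4$ and those with $K/4<i\le K/2$ are unrevealed, and each group has at least $K/8$ members. The variable $F'$ does not depend on the first group, and $F''$ does not depend on the second. For each of the three terms, condition on everything outside a group on which it does not depend, and apply (7). □

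*Proof of Theorem 2.* Each index is the split point of at most one subproblem, so indices $K<8$ contribute at most 7. The assumptions are preserved by exchanging $X$ with $X'$. They are also preserved by the substitution $x_i\mapsto d_i-x_i$, applied to the steps as well and with keys $1-U_i$; this exchanges upper and lower splits. It therefore suffices to count upper splits with $K\ge8$ and $D\ge0$, in subproblems of size at least $\ell$.

For such a split, put

$$
h=\langle D\rangle,\qquad H=\langle\max\{D,\delta\}\rangle,\qquad M=\langle\sqrt\ell/2\rangle.
$$

Then $D<2h$ and $D+2\delta<6H$. Call the split *terminal* if $h^2>n-K$ and $\delta<h$. Otherwise, call it *wide* if $h\ge M$ and *narrow* if $h<M$. For a split that is not terminal, Proposition 3(2) shows that $\mathcal A(h)$ holds on both sides, for every bracket containing the increments of the ray.

**Wide splits.** Here $K$ is an $h$-support point and $|D|<2h$. For fixed $K$ and $h$, this has probability at most $Ch^{-2}\cdot h/\sqrt K$. If $h^2\le K/2$, this follows from (6) and from (7) applied to the activities $1\le i\le K/2$. Otherwise it follows from (6) alone. Summing over $h\ge M$ and over $K$ gives $C\sqrt n/M\le C\sqrt{n/\ell}$.

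**Narrow splits.** Here $M\ge2$, so one side, which we call long, has at least $\ell/2\ge2M^2$ activities of the subproblem. Fix $K$, the long side, and a bracket of the $M$-cover, of scale $R$. Fix also the values of $h$ and of $H'=\min\{H,R\}$. Put $h'=\min\{h,R\}$ and $\kappa=\langle\sqrt{K/2}\rangle$.

By Proposition 3, the events $\mathcal A(h')$ and $\mathcal B(H')$ hold on both sides. For $\mathcal B(H')$, note that either $H'\le\delta$ or $H'=h'$. On the long side, $\mathcal C(H',R)$ holds as well.

Reveal the long side up to $\tau(R)$ and the other side up to $\tau(H')$, except that on the left we cap every scale at $\kappa$. If the left side is long, then $\kappa\ge M$ and the cap has no effect. Otherwise, it multiplies the bound $C(h')^{-2/5}(H')^{-3/5}$ for that side by at most $\max\{1,H'/\kappa\}$. By (4) and the independence of the sides, the revealed activities satisfy the required events with probability at most

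$$
C\Big[\frac1{h'}\Big(\frac{h'}{H'}\Big)^{3/5}\Big]^2\Big(\frac{H'}R\Big)^{6/5}\max\Big\{1,\frac{H'}\kappa\Big\}
=\frac C{(h')^2}\Big(\frac{h'}R\Big)^{6/5}\max\Big\{1,\frac{H'}\kappa\Big\}. \tag{8}
$$

Besides $|D|<2h$, two further conditions must hold.

First, $F^-(K)\ge H'/2$. This is clear if $H'\le\sqrt K$. Otherwise, since $\tau^-(H')\le K$ by Proposition 3, some coordinate of the left walk reaches $H'$ in absolute value within $K$ steps. Its mean over this period is at most $2K/R\le2\sqrt K$ in absolute value, which proves the claim. By Proposition 5, this condition and $|D|<2h$ have joint conditional probability at most $C(h/\sqrt K)\min\{1,\kappa/H'\}^6$.

Second, suppose that the bracket is outer. Since $D<M\le F(e-s)$, Proposition 3(4) gives $F(m)\ge m/(16R)$ for the smallest scale $m\ge e-s$. Apply Proposition 5 and sum over the scales $m\ge\ell$. This condition and $|D|<2h$ then have joint conditional probability at most $C(h/\sqrt K)(R/M)^6$. For the central bracket, $R=M$, and the same bound holds for the event $|D|<2h$ alone.

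Multiplying (8) by the geometric mean of these two bounds gives at most

$$
\frac C{(h')^2}\Big(\frac{h'}R\Big)^{6/5}\frac h{\sqrt K}\Big(\frac RM\Big)^3.
$$

For $h<R$ there are $\log_2(2R/h)$ choices of $H'$, and for $h\ge R$ there is one. The sum over $h$ and $H'$ is therefore at most

$$
\frac C{\sqrt K}\Big(\frac RM\Big)^3\Big[\frac1R\sum_{h<R}\Big(\frac hR\Big)^{1/5}\log_2\frac{2R}h+\frac1{R^2}\sum_{R\le h<M}h\Big]\le\frac C{M\sqrt K}\cdot\frac RM.
$$

Summing over the brackets, the long side, and $K$ gives $C\sqrt{n/\ell}$.

**Terminal splits.** Here $2\le h\le D$. Let $u=\langle\sqrt{n-K}\rangle$, so that $u<h$, and let $M'=\langle\ell/(2\sqrt n)\rangle$. By Proposition 3(2), $K$ is a $u$-support point. By (6), the indices with $n-K\ge(M')^2$ contribute at most

$$
\sum_{j=(M')^2}^{n}\frac Cj\le C\Big(1+\log\frac n\ell\Big)\le C\sqrt{n/\ell}.
$$

Now suppose that $n-K<(M')^2$. Then $2\le M'\le\ell/(2\sqrt n)$, and the left side has at least $3\ell/4\ge(M')^2$ activities of the subproblem. Fix a bracket of the $M'$-cover, of scale $R$. On the right, $\mathcal A(\min\{u,R\})$ holds. On the left, since $D+2\delta<6h$, either $\mathcal A(R)$ holds or $\mathcal A(h)\cap\mathcal C(h,R)$ holds for some $h<R$. By (4), these events have joint probability at most

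$$
\frac C{\min\{u,R\}}\Big[\frac1R+\sum_{h<R}\frac1h\Big(\frac hR\Big)^{6/5}\Big]\le\frac{CM'}{uR^2}.
$$

They are determined by the two sides up to time $\tau(R)$.

Suppose that the bracket is outer. We have $D=Q_K^--P_K^-\le2F(n)$, so Proposition 3(4) gives $F(n)\ge\ell/(10R)$. By Proposition 5, this has conditional probability at most $C(R\sqrt n/\ell)^6\le C(R/M')^6$. Summing over all brackets therefore gives $C/(uM')$. Since $u\ge\sqrt{n-K}/2$, the sum over the indices with $n-K<(M')^2$ is at most $C$.

Adding the three cases proves the theorem. □

## 5. Expected time complexity of Algorithm 1

Theorem 1 follows from the next two propositions and the fact that the first subproblem has size $n$.

**Proposition 6.** *Under Assumptions 1–4, the upper bounds in Theorem 1 hold.*

*Proof.* There are $2N(1)+1$ subproblems, which is $O(\sqrt n)$ in expectation by Theorem 2. The leaves have total size $n$, and the other subproblems have total size $\sum_{\ell=1}^nN(\ell)$. The expected total size is thus at most

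$$
n+C\sum_{\ell=1}^n\sqrt{n/\ell}=O(n).
$$

A subproblem of size $m$ allocates at most $mV$ units. So Step 1 takes $O(m\log(V+1))$ time, and the remaining nonrecursive work takes $O(m)$ time. □

For comparison, MDA solves DRAP instances covering all $n$ variables on each of about $\log_2n$ levels. Their total size is $\Theta(n\log n)$ on every instance.

**Proposition 7.** *Under Assumptions 1–4, the expected number of subproblems is at least $c\sqrt n$.*

*Proof.* By Assumption 2, both $\mathbb EX_1$ and $\mathbb E(d_1-X_1)$ are at least $\sigma^2/2$. By (4), we can therefore choose a constant scale $R$ such that $[-1/R,1/R]\subseteq I$ and $\Pr[\mathcal C(1,R)]\le1/4$ for this central bracket. Let $L\ge R^2$ be a large constant integer.

Let $0\le K\le n-L$. Suppose that $|v_K-w_K|\le1$ and that no split point lies strictly between $K$ and $K+L$. Then one leaf contains the activities $K+1,\dots,K+L$. Its prefix sums lie between $a$ and $b$, and its solution is the restriction of a greedy vector $z$. One of three cases occurs, where the sums range over these $L$ activities.

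- $z^{-1/R}\le z\le z^{1/R}$. Then (2) implies $\mathcal C(1,R)$ on the right side of $K$.
- $z\ge z^{1/R}$. Then $\sum z_i^{1/R}\le1+\max\{\sum X_i,\sum X_i'\}$.
- $z\le z^{-1/R}$. Then $\sum z_i^{-1/R}\ge-1+\min\{\sum X_i,\sum X_i'\}$.

The three conclusions concern only activities after $K$. For large $L$, each of the last two has probability at most $1/8$ by Chebyshev's inequality. So, given $|v_K-w_K|\le1$, a split point lies between $K$ and $K+L$ with probability at least $1/2$. Each split point is counted for at most $L$ values of $K$, so

$$
\mathbb EN(1)\ge\frac1{2L}\sum_{K=0}^{n-L}\Pr[\,|v_K-w_K|\le1\,].
$$

The walk $v-w$ has centered steps in $[-1,1]$. The conditional expected increment of $|v_K-w_K|$ is thus zero when $|v_K-w_K|>1$, and at most one otherwise. Hence the last sum is at least $\mathbb E|v_{n-L}-w_{n-L}|$. The inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$ shows that this is at least $c\sqrt{n-L}$. This proves the claim for $n\ge2L$. For smaller $n$, the first subproblem suffices. □

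### 5.1. An example outside the model

Random constraints alone do not make the work linear. Let $d_i=1$, let $X_i,X_i'$ be independent fair bits, and let $B=b_n$. Take the costs $f_i(x)=ix$, which are not identically distributed.

In terms of the prefix sums $y_k$, the objective equals $nB-\sum_{k<n}y_k$. So the unique optimal solution has $y_k=b_k$ for all $k$. The solution of each leaf consists of ones followed by zeros. Therefore $k$ is a split point whenever $X_k=X_k'=0$ and $X_{k+1}=X'_{k+1}=1$, and the expected number of leaves is at least $n/16$.

In a binary tree with $m$ leaves, the depths of the leaves sum to at least $m\log_2m$. By Jensen's inequality, the expected total size of the subproblems is $\Omega(n\log n)$.

Exactly the same run occurs for the identical costs $f_i\equiv0$ if Step 1 breaks ties in favor of the smaller index. On these instances, random tie-breaking lowers the expected number of subproblems from $\Theta(n)$ to $\Theta(\sqrt n)$.

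## 6. Comparison with numerical experiments

We have not run new experiments, but Tables 2–4 of Wu et al. (2021) provide a check on Theorem 1. Their linear and [F] instances satisfy our assumptions as stated. Their [CRASH] and [FUEL] costs are infinite at zero. These are covered once $f_i(0)$ is replaced by a finite value that preserves convexity, using the same rule for every activity.

| $n$ | 800 | 12,800 | 204,800 | 6,553,600 |
|---|---|---|---|---|
| [F] | 3.8 | 2.7 | 3.3 | 4.4 |
| [CRASH] | 4.0 | 5.0 | 4.9 | 4.3 |
| [FUEL] | 4.8 | 4.3 | 4.3 | 5.7 |

**Table 1** Average number of DRAP subproblems reported by Wu et al. (2021), divided by $\sqrt n$.

All 42 reported averages lie between $2.3\sqrt n$ and $6.2\sqrt n$, while $n$ varies by a factor of 8,192. This agrees with part 2 of Theorem 1.

The sizes of the subproblems were not reported. The measured running times grow somewhat faster than linearly, and the measured advantage of DCA over MDA does not grow with $n$. Part 3 of Theorem 1 counts operations with a specific DRAP routine, and is not a prediction of the wall-clock time of that implementation.

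## 7. Conclusions and future work

For i.i.d. activities with random-walk bounds and random tie-breaking, the nested constraints increase the expected total size of the relaxations solved by DCA by only a constant factor, whatever the distribution of the convex costs. This confirms the hypothesis of Wu et al. (2021) and identifies the growth rate in their subproblem counts. It also shows that the standard generator is especially favorable to DCA, so comparisons of algorithms should include instances whose costs have a trend, as in Section 5.1.

Our bounds are in expectation. Sharp tail bounds for the total work, and a limit law for the number of subproblems, remain to be found. It would also be useful to allow weakly dependent activities, as in the price and demand series of energy applications.
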